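# Identifying any number of dependent event times under unspecified transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when the effect of a treatment can be recovered if only the first of $K$ dependent event times is observed. Willems, Rutten, Crommen and Van Keilegom (2024) state an identification theorem for a model with parametric transformations, linear regression functions and Gaussian errors. Here only the Gaussian errors are kept: each event time has its own unknown increasing transformation and its own unknown regression function. For every $K$, the latent marginal distributions are shown to be identified once each regression function takes at least $K^2$ values and no two disjoint groups of causes have the same incidence throughout a period of time. The error correlations are identified under explicit further conditions. No continuous covariate, cause-specific exclusion restriction, differentiability or tail condition is required. For linear regression functions with continuous variation, or for Yeo–Johnson transformations, a single cumulative incidence function identifies the corresponding latent distribution, even when $K$ is unknown. The proofs rest on a lemma of Ax–Schanuel type for Gaussian orthant probabilities.

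## 1 Introduction

In this paper, we ask what can be learned about a treatment effect when follow-up stops at the first of several dependent events. Consider patients who are randomly offered a therapy $(W)$, decide whether to take it $(Z)$, and are followed until relapse, death or withdrawal. Only the earliest of these events is recorded. All three, and the decision to take the therapy, may reflect the same unobserved state of health.

Willems et al. (2024) describe such data by a joint regression model for $K$ latent times, with a control function that accounts for the confounding of $Z$. Their Theorem 1 states that the law of the observations determines the parameters. The errors are Gaussian, the regression functions are linear, and the transformations belong to a one-parameter family with prescribed tail behaviour. This leaves open whether identification is produced by the last two choices.

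We show that both can be dropped. Firstly, Theorem 1 below identifies all transformations and regression functions nonparametrically, for any $K$ and with covariates that may have finite support. Secondly, Theorem 2 identifies the correlation matrix. Lastly, Theorem 3 shows that, if one of the two parametric components is retained, the other causes need be neither distinguished nor counted.

### 1.1 Related literature

Tsiatis (1975) showed that the first event time and its cause do not determine the latent distributions. A known copula resolves this (Zheng and Klein, 1995), and so can a parametric model. Normal models were studied by Nádas (1971) and Basu and Ghosh (1978), and the latter already exploited the fact that the normal distribution function is not elementary. Later parametric work includes Deresa and Van Keilegom (2020), Czado and Van Keilegom (2023) and, with a confounded treatment, Crommen et al. (2024).

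The closest results with unknown transformations concern two event times. Deresa and Van Keilegom (2021) use Gaussian errors, linear regression functions and one transformation shared by both times. Yu and Zhang (2024) extend this to other error laws. Deresa and Van Keilegom (2025) allow two transformations, with an Archimedean copula and a separate continuous covariate for each time. Hiabu et al. (2025), Akhmedov (2026) and Tedesco (2026) obtain nonparametric margins for two risks under an Archimedean copula by excluding covariates from individual risks.

Another line of work leaves the error law unspecified (Heckman and Honoré, 1989; Abbring and van den Berg, 2003; Lee, 2006; Lee and Lewbel, 2013). It is more general in that respect, but needs continuous covariates that move the risks in several directions. We know of no earlier result that combines an arbitrary number of risks, unspecified transformations and regression functions, and finitely supported covariates.

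Our method comes from functional transcendence. The use of differential forms and their poles follows Ax (1971). The extraction of a Lie algebra from a flat connection follows Blázquez-Sanz et al. (2021). Their theorem concerns analytic data and imposes a condition on a Galois group, so we prove the statement we need directly. We also use ideas on iterated integrals from Chen (1957) and Deneufchâtel et al. (2011).

### 1.2 Outline

Section 2 introduces the model and the quantities that the data determine. Section 3 states the results and discusses their scope. Appendix A develops the main tool, and Appendix B proves the results of Section 3.

## 2 The model

### 2.1 Model specification

Let $T^1,\dots,T^K$, with $K\ge2$, be latent event times on the logarithmic scale, and let $C$ be a censoring time that may be infinite. The vector $X=(X_0,W,Z)$ collects the exogenous covariates, the instrument and the treatment. We observe $X$, the time $Y=\min(T^1,\dots,T^K,C)$ and which variable attains this minimum. The model is

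$$
H_k(T^k)=\mu_k(X)+\epsilon_k,\qquad k=1,\dots,K, \tag{1}
$$

where the transformations $H_k$ and the measurable functions $\mu_k$ are unknown. We assume throughout that:

- **(A1)** $\epsilon\sim\mathcal N_K(0,\Omega)$ is independent of $X$, where $\Omega=(\rho_{jk})$ is a positive definite correlation matrix.
- **(A2)** Each $H_k$ is a continuous increasing bijection of $\mathbb R$.
- **(A3)** $C$ is independent of $(T^1,\dots,T^K)$ given $X$, and $P(C>t\mid X)>0$ almost surely for all $t$ in an open interval $\mathcal T$.

The interval $\mathcal T$ may be arbitrarily short. The model fitted by Willems et al. (2024) adds two restrictions:

$$
\mu_k(X)=X_0^\top\beta_k+Z\alpha_k+V\lambda_k,\qquad k=1,\dots,K, \tag{2}
$$

$$
H_k=(\Lambda_{\theta_k}-c_k)/\sigma_k,\qquad k=1,\dots,K. \tag{3}
$$

Here $V=g_\gamma(X)$ is a control function identified in a first stage, and $\sigma_k>0$. The transformation $\Lambda_\theta$ of Yeo and Johnson (2000), with $\theta\in[0,2]$, is given by $\Lambda_\theta(0)=0$ and $\Lambda_\theta'(t)=(1+|t|)^{(\theta-1)\operatorname{sign}(t)}$. In their parametrization, the intercept is $c_k$ and the slopes are $\sigma_k$ times those in (2).

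### 2.2 Useful definitions and distributions

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put

$$
u_k(t,x)=H_k(t)-\mu_k(x),\qquad\text{so that}\qquad P(T^k\le t\mid X=x)=\Phi(u_k(t,x)).
$$

For $A\subseteq\{1,\dots,K\}$, $j\notin A$ and $u\in\mathbb R^K$, define

$$
\ell_{j|A}(u)=\frac{u_j-\mathbb E[\epsilon_j\mid\epsilon_A=u_A]}{\operatorname{Var}(\epsilon_j\mid\epsilon_A)^{1/2}},\qquad
Q_A(u)=P(\epsilon_i>u_i\text{ for all }i\notin A\mid\epsilon_A=u_A).
$$

We omit braces in subscripts. Thus $\ell_{j|\emptyset}=u_j$ and $\ell_{j|k}=(u_j-\rho_{jk}u_k)/(1-\rho_{jk}^2)^{1/2}$. Each $Q_A$ is positive, and it equals one when $A$ is the full set. Since $Q_A$ is the probability that a standardized Gaussian vector exceeds the thresholds $\ell_{j|A}$, differentiation in these thresholds gives

$$
dQ_A=-\sum_{j\notin A}\phi(\ell_{j|A})\,Q_{A\cup j}\,d\ell_{j|A}. \tag{4}
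$$

Let $F_k(t\mid x)=P(T^k\le t,\ T^k=\min_jT^j\mid X=x)$ be the cumulative incidence function of cause $k$. Ties have probability zero, and conditioning on $\epsilon_k$ yields

$$
dF_k=\phi(u_k)\,Q_k(u)\,dH_k,\qquad 1-\sum_{k=1}^KF_k=Q_\emptyset(u), \tag{5}
$$

where $u=u(t,x)$ and the differentials are Stieltjes measures in $t$.

By (A3), censoring leaves the cause-specific hazards unchanged up to the right end of $\mathcal T$. The observed law therefore determines every $F_k$ on $\mathcal T$. We call two models satisfying (A1)–(A3) *equivalent* if their functions $F_1,\dots,F_K$ agree on $\mathcal T$ for almost every $x$. A tilde marks the second model.

We say that *margin $k$ is identified* if every equivalent model has $\tilde u_k(\cdot,x)=u_k(\cdot,x)$ on $\mathcal T$ for almost every $x$. This means that $H_k$ on $\mathcal T$ and $\mu_k$ are determined up to a common additive constant.

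## 3 Model identification

Assumptions (A4)–(A7) below concern the true model only. Unless stated otherwise, the competing model is subject to nothing beyond (A1)–(A3).

### 3.1 Marginal distributions and treatment effects

We will use the following conditions:

- **(A4)** For almost every $x$, no sum $\sum_je_jF_j(\cdot\mid x)$ with $e\in\{-1,0,1\}^K\setminus\{0\}$ is constant on a subinterval of $\mathcal T$.
- **(A5)** Each $\mu_k(X)$ takes at least $K^2$ values, meaning that it is not almost surely confined to a smaller set.

Assumption (A4) is a property of the observed law. It says that no two disjoint groups of causes accumulate incidence at exactly the same rate throughout a period of time. The main result is proved in Appendix B.1.

**Theorem 1.** *Let (A1)–(A4) hold.*

1. *If (A5) holds, then all $K$ margins are identified.*
2. *If $\mu_k(X)$ has no atoms, then margin $k$ is identified, whatever the other regression functions are.*

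The functions $\mu_k$ may be proportional or even equal, so one discrete covariate can serve all the risks. The idea of the proof is that two equivalent models satisfy one equation for each covariate value. Each Gaussian term in these equations can be perturbed separately, and the perturbation must be absorbed by the transformations. There are too few transformations to absorb all perturbations, unless the terms of the two models cancel.

Treatment effects follow directly. Under (2), if $(X_0,Z,V)$ has a nonsingular covariance matrix, then margin $k$ determines $(\beta_k,\alpha_k,\lambda_k)$. More generally, suppose that $\mu_k=m_k(X_0,Z)+r_k(V)$ with both terms unknown, as in Newey et al. (1999). Then $m_k$ is determined up to a constant, provided that no nonconstant function of $(X_0,Z)$ is almost surely a function of $V$.

### 3.2 Dependence between the event times

For a pair $j\ne k$, consider the conditions:

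- **(A6)** For almost every $x$, there are no $i\notin\{j,k\}$ and real $a,b$ with $a^2+2ab\rho_{jk}+b^2=1$ such that $u_i(\cdot,x)=au_j(\cdot,x)+bu_k(\cdot,x)$ on a subinterval of $\mathcal T$.
- **(A7)** Each of $\mu_j(X)-\rho_{jk}\mu_k(X)$ and $\mu_k(X)-\rho_{jk}\mu_j(X)$ takes more than $K(K-1)/2$ values.

Assumption (A6) is void for $K=2$. It holds if $1,H_i,H_j,H_k$ are linearly independent on every subinterval for each $i\notin\{j,k\}$, but it also allows equal transformations. The next result is proved in Appendix B.2.

**Theorem 2.** *Suppose that two equivalent models have the same margins on $\mathcal T$, and that the first satisfies (A6) for the pair $(j,k)$. Then $\tilde\rho_{jk}=\rho_{jk}$ in each of the following cases:*

1. *(A7) holds;*
2. *the first model satisfies (3);*
3. *$K=2$ and $(\mu_1(X),\mu_2(X))$ is not almost surely constant.*

*In particular, under (A1)–(A5), and (A6)–(A7) for all pairs, the transformations, the regression functions and $\Omega$ are all identified.*

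### 3.3 Consequences for the parametric model

The new conditions are easy to verify for Yeo–Johnson transformations. Both results of this subsection are proved in Appendix B.3.

**Corollary 1.** *Suppose that the true model satisfies (3).*

1. *If the conditional laws of $T^1,\dots,T^K$ are pairwise different for almost every $x$, then (A4) holds.*
2. *If $\theta_1,\dots,\theta_K$ are pairwise different and (A5) holds, then every equivalent model of the form (1) has the same $\Omega$ and the same margins on $\mathcal T$.*

Under the conditions of the second part, the model of Willems et al. (2024) is therefore identified within the whole nonparametric class.

If (2) or (3) is imposed on the competing model too, less information suffices. Call a function on an interval *elementary* if it is built from the variable and real constants by finitely many arithmetic operations, exponentials and logarithms, all defined throughout the interval. An *elementary arc* is a curve with elementary coordinates.

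**Theorem 3.** *Consider two models satisfying (A1)–(A3), possibly with different numbers of risks. Suppose that, for one cause $k$, we have $F_k(\cdot\mid x)=\tilde F_k(\cdot\mid x)$ on $\mathcal T$ for almost every $x$. Then their $k$-th margins agree on $\mathcal T$ in each of the following cases.*

1. *Both models satisfy (3). In this case also $(\tilde\theta_k,\tilde\sigma_k)=(\theta_k,\sigma_k)$.*
2. *Both models satisfy (2), and the elementary arcs in the support of $(X_0,Z,V)$ along which $\mu_k$ is nonconstant are not all contained in one affine hyperplane.*

Neither case needs (A4), and the first needs no covariates. The condition in the second holds, for instance, if the support has an interior point and $(\beta_k,\alpha_k,\lambda_k)\ne0$. Curved arcs are allowed in order to cover the logistic control function for a binary treatment.

### 3.4 Scope of the results

Some covariate variation is necessary in the nonparametric class. If all $\mu_k$ are constant and $C$ is bounded above, the construction of Tsiatis (1975) gives an equivalent model with $\tilde\Omega=I$.

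A condition such as (A6) is also necessary, for a simple reason of symmetry. Take $K=4$, a common transformation, a common regression function, $\rho_{12}=\rho_{34}\ne0$ and all other correlations zero. Then $F_k=(1-Q_\emptyset)/4$ for every $k$, and exchanging labels 2 and 3 changes $\Omega$ without changing the observed law. The assumptions printed in Willems et al. (2024) do not exclude this example, so the part of their theorem concerning correlations needs a qualification as well.

We do not claim that $K^2$ is the smallest possible threshold, and we do not know whether (A4) can be removed from Theorem 1. Estimation in the nonparametric model is not treated here.

## Appendix A: Orthant probabilities along a path

### A.1 Fields of functions

All intervals are open and nonempty. A function is *regular* if it is continuous and locally of bounded variation. The Stieltjes measures $df$ of regular functions obey the product and chain rules.

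A finitely generated real algebra $\mathcal A$ of regular functions on an interval $J$ is *stable* if every element that vanishes on a subinterval vanishes on $J$. Any finite family of regular functions generates a stable algebra on some subinterval. Indeed, polynomial rings are Noetherian, so we may choose a subinterval whose ideal of polynomial relations is maximal among those of all subintervals. Further shrinking then changes no relation.

By continuity, a stable algebra has no zero divisors. Let $\mathcal F$ be its field of fractions. A *derivation* will mean an $\mathbb R$-linear derivation of $\mathcal F$ into itself.

Let $\mathcal M$ be the $\mathcal A$-module of signed Radon measures on $J$. The quotient rule extends $d$ to a map $\mathcal F\to\mathcal F\otimes_{\mathcal A}\mathcal M$. Composing it with an $\mathcal F$-linear functional gives a derivation, which we call a *time derivation*. These form an $\mathcal F$-vector space and take the place of $d/dt$.

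**Lemma A.1.**

1. *If $\sum_if_i\,dh_i=0$ with $f_i,h_i\in\mathcal A$, then $\sum_if_iDh_i=0$ for every time derivation $D$.*
2. *Given finitely many elements of $\mathcal F\setminus\mathbb R$, some time derivation vanishes on none of them.*
3. *A subspace of $\mathcal F^n$ that all time derivations map into itself has a basis in $\mathbb R^n$.*

*Proof.* Part 1 is immediate.

If all time derivations vanish on $f/h$, with $f,h\in\mathcal A$, then $w(h\,df-f\,dh)=0$ for some nonzero $w\in\mathcal A$. On a subinterval where $wh\ne0$, the function $f/h$ is constant, so $f/h\in\mathbb R$ by stability. Part 2 follows because a vector space over an infinite field is not a finite union of proper subspaces.

For part 3, take the basis in reduced row echelon form. For a basis vector $v$, the vector $Dv$ lies in the subspace and vanishes in all pivot positions. Hence $Dv=0$ for every $D$, and $v$ is real. ∎

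For $f\in\mathcal F$, let $\delta f$ be the linear form $\partial\mapsto\partial f$ on derivations. A form $\omega=\sum_if_i\,\delta h_i$ has exterior derivative $\delta\omega=\sum_i\delta f_i\wedge\delta h_i$, and

$$
\omega([\partial,\partial'])=\partial\,\omega(\partial')-\partial'\omega(\partial)-\delta\omega(\partial,\partial'). \tag{6}
$$

We use two standard facts about $y\in\mathcal F\setminus\mathbb R$. If $\delta f$ is a multiple of $\delta y$, then $f$ is algebraic over $\mathbb R(y)$. Moreover, finitely many elements algebraic over $\mathbb R(y)$ can be regarded as meromorphic functions on a compact Riemann surface, and identities involving only them and their differentials remain valid there.

### A.2 Perturbing one residual at a time

A *path* consists of a positive definite correlation matrix of any size and a vector $u(t)$ of regular functions of the same size. Its *residuals* are the functions $\ell_{j|A}(u(t))$, and we likewise regard each $Q_A$ as a function of $t$. For a nonconstant function $m$, put $s_m(\ell)=1$ if $\ell=m$, $s_m(\ell)=-1$ if $\ell=-m$, and $s_m(\ell)=0$ otherwise.

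**Lemma A.2.** *Let finitely many paths, regular functions and elementary functions be given on an interval. On some subinterval there is a stable algebra containing these functions and all $\ell_{j|A}$, $\phi(\ell_{j|A})$ and $Q_A$, with the following property. For each residual $m$ that is nonconstant there, some derivation $\partial_m$ vanishes on the given elementary functions and satisfies*

$$
\partial_mQ_A=-\sum_{j\notin A}\bigl\{\phi(\ell_{j|A})\,\partial_m\ell_{j|A}+s_m(\ell_{j|A})\bigr\}\,Q_{A\cup j} \tag{7}
$$

*for all paths and all $A$ simultaneously.*

*Proof.* **Step 1: a triangular system.** Shrink the interval so that the coordinates of the paths generate a stable algebra. Let $\mathcal L$ be a set of representatives of the nonconstant residuals up to sign. It suffices to treat $m\in\mathcal L$, since we can take $\partial_{-m}=-\partial_m$. Add each $m\in\mathcal L$ as a one-dimensional path.

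Next, form a finite list of *exponential pairs* $(y,z)$, where $z$ is a positive constant times $e^y$. It contains $(-m^2/2,\phi(m))$ for each $m\in\mathcal L$, and one pair for each exponential or logarithm used to build the given elementary functions.

Stack the $Q_A$ of all paths in a vector $Q$, ordering the sets by size within each path. By (4),

$$
dQ=\sum_{m\in\mathcal L}\phi(m)M_mQ\,dm,
$$

where $M_m$ has entry $-s_m(\ell_{j|A})$ in position $(A,A\cup j)$ of each block and zeros elsewhere. These real matrices are strictly upper triangular, so they generate a nilpotent Lie algebra $\mathfrak n$.

Fix $t_0$, and solve $dG=\sum_m\phi(m)M_mG\,dm$ with $G(t_0)=I$ by successive integration. Then $Q=GQ(t_0)$. The matrix $G(t)$ is a limit of products of exponentials of increments of $\sum_m\Phi(m)M_m$. As $\exp\mathfrak n$ is a closed group, $\log G(t)\in\mathfrak n$.

Shrink again so that one stable algebra contains all functions mentioned so far, the entries of $G$ and the variable $t$. Both $G^{-1}$ and $\log G$ are polynomials in $G$.

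**Step 2: one-dimensional paths.** For each exponential pair $\nu=(y,z)$, put $a_\nu=\delta z/z-\delta y$. For $m\in\mathcal L$, let $a_m$ be the form of the pair attached to $m$, and put

$$
b_m=\delta\Phi(m)-\phi(m)\,\delta m-\Phi(m)\,a_m.
$$

All these forms vanish on time derivations. Using $\delta\phi(m)=\phi(m)(a_m-m\,\delta m)$, we find

$$
\delta a_\nu=0,\qquad \delta b_m=a_m\wedge b_m.
$$

Let $\mathfrak D$ be the space of derivations on which every $a_\nu$ vanishes. We claim that $b=(b_m)_m$ maps $\mathfrak D$ onto $\mathcal F^{\mathcal L}$.

Call $m,m'$ *related* if $m^2-m'^2$ is constant. Then $a_m=a_{m'}$. For unrelated residuals $a_m\ne a_{m'}$, and always $a_m\ne0$. To see this, note that $\delta z/z=\delta y$ is impossible for nonconstant $y$. It would make $z$ algebraic over $\mathbb R(y)$, and at a pole of $y$ the right side has a pole of order at least two, whereas the left side has only simple poles.

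By (6), $(a,b)([D,\partial])=D\{(a,b)(\partial)\}$ for every time derivation $D$. By Lemma A.1, the image of $\partial\mapsto(a,b)(\partial)$ is spanned by its set $E$ of real points. Put $E_0=\{q:(0,q)\in E\}$. Applying (6) to derivations with images $(p,q),(p^*,q^*)\in E$ gives

$$
(p_m^*q_m-p_mq_m^*)_{m\in\mathcal L}\in E_0. \tag{8}
$$

Choose $(p^*,q^*)\in E$ such that all $p_m^*\ne0$, and $p_m^*\ne p_{m'}^*$ for unrelated $m,m'$. By (8), $E_0$ is invariant under $\operatorname{diag}(p_m^*)$, and so is its orthogonal complement.

Suppose that $E_0\ne\mathbb R^{\mathcal L}$. The complement then contains an eigenvector $c$, which is supported on mutually related residuals. Let $m_0$ be one of them. Since $c$ is orthogonal to all vectors (8), we have $\sum_mc_mb_m=\kappa a_{m_0}$ with $\kappa=\sum_mc_mq_m^*/p_{m_0}^*$. On the support of $c$, the ratios $w_m=\phi(m)/\phi(m_0)$ are positive constants. Define

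$$
f=\frac{\kappa+\sum_mc_m\Phi(m)}{\phi(m_0)},\qquad v=\sum_mc_mw_m\,m.
$$

The relation between the forms becomes

$$
\delta f=f\,m_0\,\delta m_0+\delta v. \tag{9}
$$

The residuals in the support of $c$ are algebraic over $\mathbb R(m_0)$, and by (9) so is $f$. We may therefore read (9) on a compact Riemann surface.

Where $m_0$ is finite, so is $v$. There $f$ has no pole, since $\delta f$ would have a pole of higher order than the right side. Now consider a pole of $m_0$ of order $n\ge1$. If $f$ did not vanish there, it would have a pole of order $r\ge0$. Then $fm_0\,\delta m_0$ would have a pole of order $r+2n+1$, while the orders for $\delta f$ and $\delta v$ are at most $r+1$ and $n+1$. This contradicts (9).

Thus $f$ has no poles and has a zero, so $f=0$ and $\delta v=0$. Since $m\,\delta m=m_0\,\delta m_0$, we obtain $\sum_mc_mw_m/m=0$. The squares of different residuals in this sum differ by nonzero constants. At a zero of $m_0$, exactly one term therefore has a pole, which is impossible. Hence $E_0=\mathbb R^{\mathcal L}$, and the claim is proved.

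**Step 3: all paths.** Put $\Theta=\sum_m\phi(m)\,\delta m\,M_m$. By (6), $\mathfrak D$ is closed under brackets. The form $\delta\Theta=\sum_m\phi(m)\,a_m\wedge\delta m\,M_m$ vanishes on $\mathfrak D$.

We also have $\Theta\wedge\Theta=0$. Its only possible nonzero entries are in positions $(A,A\cup\{i,j\})$, and they equal

$$
\phi(\ell_{i|A})\phi(\ell_{j|A\cup i})\,\delta\ell_{i|A}\wedge\delta\ell_{j|A\cup i}
+\phi(\ell_{j|A})\phi(\ell_{i|A\cup j})\,\delta\ell_{j|A}\wedge\delta\ell_{i|A\cup j}.
$$

If $r$ is the partial correlation of $i$ and $j$ given $A$, then $\ell_{j|A\cup i}=(\ell_{j|A}-r\ell_{i|A})/(1-r^2)^{1/2}$, and symmetrically. So the two products of densities are equal, and the two wedge products are opposite.

It follows that $\partial\mapsto\partial-\Theta(\partial)$, viewed as a map from $\mathfrak D$ to operators on column vectors, preserves brackets. Conjugation by $G$ turns these operators into $\partial+\zeta(\partial)$, where

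$$
\zeta(\partial)=G^{-1}\{\partial G-\Theta(\partial)G\}.
$$

Consequently, for $\partial,\partial'\in\mathfrak D$,

$$
\zeta([\partial,\partial'])=\partial\zeta(\partial')-\partial'\zeta(\partial)+[\zeta(\partial),\zeta(\partial')]. \tag{10}
$$

The values of $\zeta$ lie in $\mathfrak n_{\mathcal F}=\mathfrak n\otimes\mathcal F$. Indeed, $L=\log G$ lies in $\mathfrak n_{\mathcal F}$, conjugation by $G$ preserves $\mathfrak n_{\mathcal F}$, and $G^{-1}\partial G=\sum_{r\ge0}(-\operatorname{ad}L)^r\partial L/(r+1)!$.

Time derivations lie in $\mathfrak D$ and have $\zeta(D)=0$. By (10) and Lemma A.1, $\zeta(\mathfrak D)=\mathfrak b\otimes\mathcal F$ for a real subspace $\mathfrak b\subseteq\mathfrak n$. Applying (10) to derivations with real values of $\zeta$ shows that $\mathfrak b$ is a subalgebra.

Consider the upper right entry of the $2\times2$ block of the added path $m$. It equals $-1$ for $M_m$, and it vanishes for the other generators and for all commutators. For $\zeta(\partial)$ it equals $-b_m(\partial)$. Hence

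$$
\zeta(\partial)\equiv\sum_mb_m(\partial)M_m\pmod{[\mathfrak n_{\mathcal F},\mathfrak n_{\mathcal F}]}.
$$

Step 2 now gives $\mathfrak b+[\mathfrak n,\mathfrak n]=\mathfrak n$. Induction along the lower central series of the nilpotent algebra $\mathfrak n$ gives $\mathfrak b=\mathfrak n$.

We can therefore choose $\partial\in\mathfrak D$ with $\zeta(\partial)=G^{-1}M_mG$. From $Q=GQ(t_0)$ we obtain $\partial Q=\Theta(\partial)Q+M_mQ$, which is (7). Finally, take a time derivation $D$ with $Dt=1$ and set $\partial_m=\partial-(\partial t)D$. This derivation still satisfies (7), lies in $\mathfrak D$ and vanishes on $t$. By induction on their construction, it vanishes on the given elementary functions. ∎

### A.3 Elementary paths

Elementary functions are real-analytic, and their derivatives are elementary.

**Lemma A.3.** *For $i=1,\dots,n$, let $P_i$ be one of the functions $Q_A$ of a path with elementary coordinates.*

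1. *If $\sum_ir_iP_i=0$ with elementary $r_i$, then the $r_i$ are linearly dependent over $\mathbb R$.*
2. *If $v_1,\dots,v_n$ are distinct, strictly increasing elementary functions, then the functions $\phi(v_i)v_i'P_i$ are linearly independent over $\mathbb R$.*

*Proof.* Apply Lemma A.2, taking the $r_i$ and the coordinates of the paths as the elementary functions. Then $\partial_mQ=M_mQ$. Write $(P_i)_i=RQ$ with $R$ a real matrix. Repeated differentiation of $r^\top RQ=0$ gives

$$
r^\top RM_{m_1}\cdots M_{m_q}Q=0
$$

for every sequence $m_1,\dots,m_q$. Since $RQ\ne0$ and long products vanish, there is a longest sequence for which $c=RM_{m_1}\cdots M_{m_q}Q$ is nonzero. Maximality gives $dc=0$, so $c$ is a real vector with $r^\top c=0$. By analyticity, this relation holds on the original interval.

For part 2, suppose there is a nontrivial relation, and discard its terms with zero coefficient. By part 1, $\sum_ic_i\Phi(v_i)$ is constant for some $c\ne0$. Apply Lemma A.2 to the $v_i$, viewed both as one-dimensional paths and as elementary functions. For $j\ne i$, we have $v_j\ne\pm v_i$ on every subinterval. Applying $\partial_{v_i}$ therefore gives $c_i=0$ for each $i$, a contradiction. ∎

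## Appendix B: Proofs of the identification results

A superscript $x$ denotes a function of $t$ at covariate value $x$. We discard a null set, so that the hypotheses hold at every remaining $x$. We will use the following observation twice.

$(\ast)$ *If an $n\times n$ matrix has nonzero diagonal entries, rank $r$ and at most $p$ nonzero entries in each row, then $n\le pr$.*

Indeed, the supports of $r$ rows that span the row space must cover all columns.

### B.1 Proof of Theorem 1

Take an equivalent model, a finite set $\mathcal X$ of covariate values and an interval $I\subseteq\mathcal T$. Apply Lemma A.2 on $I$ to the paths $(\Omega,u^x)$ and $(\tilde\Omega,\tilde u^x)$ and the functions $F_j^x$, for $x\in\mathcal X$. Steps 1 and 2 take place on the resulting subinterval $J$.

**Step 1: a matrix of small rank.** By (A4) and Lemma A.1, there is a time derivation $D$ such that the elements $f_j^x=DF_j^x$ satisfy

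$$
\sum_je_jf_j^x\ne0\qquad\text{for all }x\in\mathcal X\text{ and }e\in\{-1,0,1\}^K\setminus\{0\}. \tag{11}
$$

By (5),

$$
f_j^x=\phi(u_j^x)Q_j^x\,DH_j=\phi(\tilde u_j^x)\tilde Q_j^x\,D\tilde H_j,
$$

so $DH_j$ and $D\tilde H_j$ are nonzero. Define a matrix $B$, with rows indexed by $x\in\mathcal X$ and columns by the distinct functions $m$ among all $u_j^x$ and $\tilde u_j^x$, through

$$
B_{xm}=\sum_jf_j^x\bigl\{\mathbb 1(u_j^x=m)-\mathbb 1(\tilde u_j^x=m)\bigr\}.
$$

By (11), the entry in row $x$ and column $u_j^x$ is nonzero whenever $u_j^x\ne\tilde u_j^x$.

Fix a column $m$, and apply $\partial=\phi(m)(Dm)\,\partial_m$ to the identity $Q_\emptyset^x=\tilde Q_\emptyset^x$. All $u_j^x$ and $\tilde u_j^x$ are increasing, so none equals $-m$. Thus (7) gives

$$
B_{xm}=\sum_jf_j^x\{\tau(\tilde H_j)-\tau(H_j)\},\qquad \tau(h)=\frac{\partial h}{Dh}. \tag{12}
$$

Divide the $2K$ entries of the list $H_1,\dots,H_K,\tilde H_1,\dots,\tilde H_K$ into classes of functions that differ by a constant. Let $N$ be the number of classes. Form a graph on the classes with one edge for each $j$, joining the classes of $H_j$ and $\tilde H_j$, and let $\chi$ be its number of components.

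The value $\tau(h)$ depends only on the class of $h$. Moreover, the right side of (12) vanishes when $\tau$ is constant on each component. Hence

$$
\operatorname{rank}B\le N-\chi. \tag{13}
$$

**Step 2: for each $k$, the function $\mu_k$ takes fewer than $K^2$ values on $\{x\in\mathcal X:u_k^x\ne\tilde u_k^x\}$.** Suppose otherwise. Keep only $K^2$ rows of $B$, belonging to points of this set with distinct $\mu_k(x)$. Let $B'$ be the square submatrix formed by the corresponding columns $u_k^x$. Its diagonal entries are nonzero.

Let $p$ be the size of the class of $H_k$. Each row of $B'$ has at most $p$ nonzero entries, and $N-1\le2K-p$. By $(\ast)$ and (13),

$$
K^2\le p\operatorname{rank}B'\le p\operatorname{rank}B\le p(N-\chi)\le p(2K-p)\le K^2.
$$

Equality holds throughout. So $p=K$, both ranks equal $K$, the graph is connected, and the other $K$ classes are singletons. Each singleton has degree one, so each edge joins a singleton to the class of $H_k$.

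The supports of $K$ spanning rows of $B'$ must be disjoint and of size $K$. Any further row has at most $K$ nonzero entries, so it is a nonzero multiple of a single spanning row. As the two ranks agree, this proportionality extends to $B$. We have found $x\ne y$ and $c\in\mathcal F\setminus\{0\}$ with $B_{ym}=cB_{xm}$ for all $m$.

For each $j$, take for $m$ whichever of $u_j^x,\tilde u_j^x$ comes from a singleton class. Then $B_{xm}=\pm f_j^x$, and the nonzero entry $B_{ym}$ can only be $\pm f_j^y$ with the same sign. Hence $f_j^y=cf_j^x$ for all $j$.

Now take $m=u_k^x$. The definition of $B$ gives $B_{xm}=\sum_je_jf_j^x$ and $B_{ym}=\sum_je_j'f_j^y$, with $e_k=1$ and $e_k'=0$. For each $j$, only one of $H_j,\tilde H_j$ lies in the class of $H_k$. So $e_j$ and $e_j'$ lie both in $\{0,1\}$ or both in $\{0,-1\}$. Proportionality gives $\sum_j(e_j-e_j')f_j^x=0$, contrary to (11).

**Step 3: conclusion.** Assume (A5) and fix $x_0$. Let $\mathcal X$ contain $x_0$ and, for each $k$, a set of $K^2$ points with distinct values of $\mu_k$. By Step 2, each $k$ has some $x\in\mathcal X$ with $u_k^x=\tilde u_k^x$ on $J$. Thus $H_k$ and $\tilde H_k$ lie in the same class for every $k$, and (12) gives $B=0$. It follows that $u^{x_0}=\tilde u^{x_0}$ on $J$. Since $I$ was arbitrary, equality holds on a dense subset of $\mathcal T$, and by continuity on $\mathcal T$. This proves part 1.

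For part 2, fix $t\in\mathcal T$. The function $\mu_k$ takes fewer than $K^2$ values on $\{x:u_k(t,x)\ne\tilde u_k(t,x)\}$. Otherwise we could choose $K^2$ such points and an interval $I$ around $t$ on which the inequalities persist, contradicting Step 2. If $\mu_k(X)$ has no atoms, this set is therefore null. Taking rational $t$ and using continuity completes the proof. ∎

### B.2 Proof of Theorem 2

Write $\rho=\rho_{jk}$ and $\tilde\rho=\tilde\rho_{jk}$, and suppose that they differ. Since the margins agree and $dH_i$ charges every interval, (5) gives $Q_i^x=\tilde Q_i^x$ on $\mathcal T$ for all $i$.

In case 1, choose finitely many covariate values on which both functions in (A7) take more than $K(K-1)/2$ values. In case 3, choose two at which $(\mu_1,\mu_2)$ differs. In case 2, choose one, work on an interval not containing zero, and declare the $H_i$ as elementary functions. Apply Lemma A.2 to the corresponding paths of both models, and write $\ell^x=\ell_{j|k}^x$ and $\tilde\ell^x=\tilde\ell_{j|k}^x$.

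**Step 1: after possibly interchanging $j$ and $k$, the functions $\ell^x$, $\tilde\ell^x$ and $\ell^x-\tilde\ell^x$ are nonconstant.** If $1,H_j,H_k$ are linearly independent, this is clear, and $\ell^x+\tilde\ell^x$ is then nonconstant too.

Otherwise, we may assume that $H_j=aH_k+\text{constant}$ with $0<a\le1$. The slopes of $\ell^x$ and $\tilde\ell^x$ with respect to $H_k$ are $\psi(\rho)$ and $\psi(\tilde\rho)$, where

$$
\psi(r)=\frac{a-r}{(1-r^2)^{1/2}},\qquad \psi'(r)=\frac{ar-1}{(1-r^2)^{3/2}}<0.
$$

The slopes differ, so we are done unless one of them is zero. In that case $a<1$, and we use $\ell_{k|j}^x$ and $\tilde\ell_{k|j}^x$ instead. Their slopes are $\{1-a^2+\psi(r)^2\}^{1/2}$ for $r=\rho,\tilde\rho$, which are positive and different.

**Step 2: a matrix with nonzero diagonal.** Keep $n$ covariate values with distinct $\ell^x$. In cases 1 and 3 we can take $n>K(K-1)/2$. In case 3 this may require exchanging the two models, which is harmless because (A6) is void. Define

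$$
B_{xy}=\sum_{i\ne k}\bigl\{s_{\ell^y}(\ell_{i|k}^x)\,Q_{ik}^x-s_{\ell^y}(\tilde\ell_{i|k}^x)\,\tilde Q_{ik}^x\bigr\}.
$$

Suppose that $\ell_{i|k}^x$ or $\tilde\ell_{i|k}^x$ equals $\pm\ell^x$ for some $i\ne j$. Then $u_i^x=ru_k^x\pm(1-r^2)^{1/2}\ell^x$ for some $r\in(-1,1)$. The variable $r\epsilon_k\pm(1-r^2)^{1/2}\ell_{j|k}(\epsilon)$ has variance one, so this contradicts (A6). By Step 1, $B_{xx}$ is therefore $Q_{jk}^x$ or $Q_{jk}^x+\tilde Q_{jk}^x$, and it is nonzero.

**Step 3: the rank.** Apply $\partial_{\ell^y}$ to $Q_k^x=\tilde Q_k^x$. With $H=(H_1,\dots,H_K)$, equation (7) gives $B_{xy}=-L_x(\partial_{\ell^y}H)$, where $L_x$ is the linear form

$$
L_x(v)=\sum_{i\ne k}\bigl\{\phi(\ell_{i|k}^x)Q_{ik}^x\,\ell_{i|k}(v)-\phi(\tilde\ell_{i|k}^x)\tilde Q_{ik}^x\,\tilde\ell_{i|k}(v)\bigr\}.
$$

In case 2 we have $\partial_{\ell^y}H=0$, which already contradicts Step 2.

In the other cases, let $q+1$ be the dimension of the real span of $1,H_1,\dots,H_K$. The vectors $\partial H$ lie in a $q$-dimensional subspace of $\mathcal F^K$. Every $L_x$ vanishes on $DH$ for each time derivation $D$, and $DH\ne0$ for some $D$. Hence $\operatorname{rank}B\le q-1$.

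Let $p$ count the indices $i\ne k$ with $H_i\in\operatorname{span}(1,H_j,H_k)$. Only these indices contribute to $B$, and each residual equals $\pm\ell^y$ for at most one $y$.

If $1,H_j,H_k$ are linearly independent, then $q\le K-p+1$, and $\tilde\ell^x$ contributes to no entry. By $(\ast)$,

$$
n\le(2p-1)(K-p)\le K(K-1)/2.
$$

Otherwise $q\le K-p$, and $(\ast)$ gives $n\le2p(K-p-1)\le(K-1)^2/2$. Both bounds contradict the choice of $n$. The final assertion of the theorem follows from Theorem 1. ∎

### B.3 Proofs of Corollary 1 and Theorem 3

Under (3), each $u_j^x$ is elementary on intervals not containing zero. Its derivative on any such interval determines $(\theta_j,\sigma_j)$. Two functions of this form that agree on an interval therefore have the same $(\theta,\sigma)$ and agree on $\mathbb R$.

*Proof of Corollary 1.* If the conditional laws differ, the $u_j^x$ are distinct on every interval. By (5) and Lemma A.3, the derivatives of $F_1^x,\dots,F_K^x$ are linearly independent on every interval not containing zero. This gives (A4).

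If the $\theta_j$ differ, the derivatives of the $u_j^x$ on such an interval are multiples of distinct powers of $1+|t|$, so they are linearly independent. Thus (A4) holds, and (A6) holds for every pair. Apply Theorem 1 and case 2 of Theorem 2. ∎

*Proof of Theorem 3.* In case 1, equation (5) gives

$$
\phi(u_k^x)(u_k^x)'Q_k^x=\phi(\tilde u_k^x)(\tilde u_k^x)'\tilde Q_k^x.
$$

Part 2 of Lemma A.3 forces $u_k^x=\tilde u_k^x$ on an interval, and the conclusion follows.

In case 2, regard all quantities as functions of $t$ and $\xi=(X_0,Z,V)$. By continuity in $\xi$, the identity

$$
\phi(u_k)Q_k\,dH_k=\phi(\tilde u_k)\tilde Q_k\,d\tilde H_k
$$

holds on $\mathcal T$ for every $\xi$ in the support. The ratio $\phi(u_k)Q_k/\{\phi(\tilde u_k)\tilde Q_k\}$ is thus a continuous version of $d\tilde H_k/dH_k$. Since $dH_k$ charges every interval, this ratio does not depend on $\xi$.

Take an elementary arc $\xi(s)$ in the support along which $\mu_k$ is nonconstant. For fixed $t$, apply part 1 of Lemma A.3 in the variable $s$. It shows that $\phi(u_k)/\phi(\tilde u_k)$ is constant along the arc.

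Fix $s_0$, put $h(t)=u_k(t,\xi(s_0))$ and $v(s)=\mu_k(\xi(s))-\mu_k(\xi(s_0))$, and define $\tilde h,\tilde v$ likewise. Then

$$
v(s)^2-\tilde v(s)^2=2h(t)v(s)-2\tilde h(t)\tilde v(s)\qquad\text{for all }s\text{ and all }t\in\mathcal T.
$$

Subtracting this identity at two times gives $\tilde v=cv$ with $c>0$, because $h$ and $\tilde h$ are strictly increasing. Hence $(1-c^2)v^2=2(h-c\tilde h)v$. As $v$ takes infinitely many values, $c=1$ and $h=\tilde h$.

So $u_k=\tilde u_k$ on every such arc. For fixed $t$, the difference $u_k-\tilde u_k$ is affine in $\xi$ and vanishes on a set contained in no hyperplane. It therefore vanishes identically. ∎
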